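# Computing the pairs bootstrap after randomized model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic and Taylor (2016) set aside Efron's bootstrap conditional on a randomized selection event because it appears hard to sample. We determine when it is hard. Suppose the Gaussian randomization has covariance at least $v$ times the bootstrap covariance of the queried statistic, and let $n$ be the sample size. For $v\ge(\log n)/(4\pi^2)$, we sample the conditional bootstrap in polynomial time. This holds for every convex affine selection event, in any dimension and however rare the event is.

The constant $1/(4\pi^2)$ cannot be lowered unless NP = RP, even for the randomized LASSO. For the group LASSO, the problem remains hard at an outcome that the observed data produce with probability tending to one. For the Poisson bootstrap, the threshold is twice as large.

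## 1. Introduction

Selective inference refers a statistic to its distribution given the outcome of model selection (Fithian, Sun and Taylor, 2014; Tian and Taylor, 2018). A bootstrap for this distribution should draw resamples on which selection returns the observed outcome. Let $N=(N_1,\dots,N_n)$ count how often each observation is drawn. For an affine query with randomization $\omega$, the law to be sampled is

$$
\mathbb B^*(k)\;\propto\;\frac{n!}{n^n\,k_1!\cdots k_n!}\;\mathbb P\{Ak+\omega\in H\},\qquad k_1+\dots+k_n=n. \tag{1}
$$

The selection probability can be exponentially small, so discarding resamples with the wrong outcome is not enough.

Markovic and Taylor (2016, Section 3.4) describe this task, and its analogue with Poisson counts, as computationally hard. They turn instead to continuous wild bootstrap weights and to importance weighting. Randomization is what makes their limit theory work, and it also blurs the integer counts that cause the difficulty. We therefore ask: **how much randomization makes (1) tractable?**

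We first review related work. Selective inference has samplers for continuous models (Tian Harris et al., 2016; He and Liu, 2026). Liu, Markovic-Voronov and Taylor (2022) use unconditioned resamples to learn the selection probability. We know of no polynomial-time algorithm or hardness theorem for (1).

The closest results concern Ising models. Bauerschmidt and Bodineau (2019) add Gaussian noise to bounded spins to obtain a log-concave law; see also Eldan, Koehler and Zeitouni (2022). Galanis, Kalavasis and Kandiros (2024) prove that the resulting spectral condition is the computational threshold, by weakly coupling large multimodal blocks. We borrow both ideas. Bootstrap counts range over $\{0,\dots,n\}$, however, so the bounded-spin criterion would require $v$ of order $n^2$.

Gaussian weights on a lattice can be sampled above the smoothing parameter (Micciancio and Regev, 2007; Gentry, Peikert and Vaikuntanathan, 2008). For $\mathbb Z^n$, this corresponds to variance about $(\log n)/(2\pi^2)$. Efron's bootstrap turns out to need half as much, even under arbitrary convex constraints.

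### 1.1. Contributions of this paper

Our theoretical contributions are the following.

**(T1) Approximate log-concavity.** A multinomial count vector plus Gaussian noise of variance $(\log n)/(4\pi^2)$ has a density within a factor $O(\sqrt n)$ of a log-concave function, uniformly on $\mathbb R^n$.

**(T2) Matching hardness.** With any smaller constant in front of $\log n$, sampling (1) is NP-hard. So is approximating a tail probability under (1).

On the computational side, we obtain one new method.

**(C1) Blurred-count sampler.** At the threshold and above, an expected $O(\sqrt n)$ draws from an explicit log-concave density give one exact draw from (1).

### 1.2. Outline

Section 2 treats a single count and explains the constant. Section 3 gives the general setup, Section 4 the sampler and Section 5 the hardness result. The proofs are in the supplement.

## 2. Simple example: a single bootstrap count

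Let $\phi_v$ be the $\mathcal N(0,v)$ density and put

$$\kappa=e^{-2\pi^2v}.$$

By Poisson summation,

$$
\vartheta_v(x):=\sum_{k\in\mathbb Z}\phi_v(x-k)=1+2\sum_{l\ge1}\kappa^{l^2}\cos(2\pi lx). \tag{2}
$$

Blurring the integers thus leaves a ripple of size $\kappa$. A Poisson(1) count plus $\mathcal N(0,v)$ noise has density $e^{-1}f$, where

$$
f(x)=\sum_{k\ge0}\frac{\phi_v(x-k)}{k!},\qquad \ell=\log f .
$$

For large $x$, the factorials give $\ell$ a curvature of about $-1/x$. This hides the ripple until $x$ is of order $1/\kappa$.

**Lemma 1 (One blurred count).** *Let $v\ge1/2$ and $k_0=\lfloor1/(100\kappa)\rfloor$. Let $\tilde\ell$ equal $\ell$ on $(-\infty,k_0]$ and interpolate $\ell$ linearly between the integers $k_0,k_0+1,\dots$. Then $\tilde\ell$ is concave and $|\tilde\ell-\ell|\le100\kappa$.*

For $n$ independent Poisson counts, replacing $\ell$ by $\tilde\ell$ changes the log-density by $O(n\kappa)$. Efron's counts sum to $n$, so only $O(n\kappa)$ of them can exceed $k_0$. This suggests a total change of $O(n\kappa^2)$, which is bounded when $v\ge(\log n)/(4\pi^2)$.

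The same count suggests where hard instances lie. They should force about $\sqrt n$ observations to be drawn about $\sqrt n$ times each. Sections 4 and 5 make both suggestions precise.

## 3. General setup of the conditional bootstrap

The data are fixed throughout. Column $i$ of $A\in\mathbb R^{d\times n}$ is the contribution of observation $i$ to the queried statistic. The statistic equals $A\mathbf 1$ on the observed data and $AN$ on a resample.

For Efron's bootstrap, $N$ is multinomial with $n$ draws and equal probabilities. For the Poisson bootstrap, the $N_i$ are independent Poisson(1). In either case, $\omega\sim\mathcal N_d(0,\Sigma_\omega)$ is independent of $N$, and $\mathbb B^*$ is the law of $N$ given $AN+\omega\in H$. Write $\widehat\Sigma=\operatorname{Cov}(AN)$, and let $|\cdot|$ be the Euclidean norm.

We use two assumptions.

- **(C) Convex selection.** The set $H$ is closed and convex, and has a membership test. It contains a given ball of radius $2^{-b}$ whose center has norm at most $2^b$. The norms of $A$, $\Sigma_\omega$ and $\Sigma_\omega^{-1}$ are at most $2^b$.
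- **(R$_v$) Randomization level.** We have $\Sigma_\omega\succeq v\widehat\Sigma$.

The number $b$ only measures the length of the input. No lower bound on the selection probability is assumed.

**Remark 2.** For sample means and convex regions, this setup contains the bootstrapped selection event of Markovic and Taylor (2016, Section 7), with a target of any dimension. General LASSO events enter through their affine approximation, as in that paper. One event needs no approximation. The randomized LASSO on a resample minimizes

$$
\tfrac12\sum_iN_i(y_i-x_i^T\beta)^2+\lambda\|\beta\|_1+\tfrac{\epsilon}{2}|\beta|^2-\omega^T\beta ,
$$

and it selects nothing exactly when $\|\sum_iN_ix_iy_i+\omega\|_\infty\le\lambda$. For the group LASSO with one group, the same holds with the Euclidean norm.

**Remark 3.** Multiple views are handled by stacking their statistics. Condition (R$_v$) is equivalent to $\|\Sigma_\omega^{-1/2}A\operatorname{Cov}(N)^{1/2}\|^2\le1/v$. Hence independently randomized views at levels $v_1,\dots,v_K$ have joint level at least $(\sum_jv_j^{-1})^{-1}$.

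We use the following standard form of log-concave sampling (Lovász and Vempala, 2006, 2007), with a starting point found by convex optimization. As is customary there, running time counts operations on real numbers. We treat the rapidly convergent series $\ell$ as an elementary function.

**Theorem 4 (Log-concave sampling).** *Let $K\subset\mathbb R^m$ be a convex body with a membership test. Suppose it contains a given ball of radius $2^{-b}$ and lies in the ball of radius $2^b$ about the origin. Let $V$ be a convex, $2^b$-Lipschitz function that can be evaluated. Then the density proportional to $e^{-V}\mathbb I_K$ can be sampled within total variation $\delta$ in time polynomial in $m$, $b$ and $1/\delta$.*

## 4. Sampling above the threshold

Let $F$ be the density of $X=N+\xi$, where $\xi\sim\mathcal N_n(0,vI)$ is independent of $N$.

**Theorem 5 (Blurred counts are nearly log-concave).** *Let $v\ge1/2$. There is a concave function $G$ on $\mathbb R^n$, computable in $O(n^3)$ operations, such that $\alpha e^{G}\le F\le e^{G}$ everywhere, where*

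$$
\alpha=\begin{cases}n^{-1/2}\exp(-2-24000\,n\kappa^2)&\text{for Efron's bootstrap},\\ \exp(-200\,n\kappa)&\text{for the Poisson bootstrap}.\end{cases}
$$

To use this, we move part of the randomization onto the counts. Put $A_0=A(I-\mathbf 1\mathbf 1^T/n)$ for Efron's bootstrap and $A_0=A$ for the Poisson bootstrap. Then $\widehat\Sigma=A_0A_0^T$, and (R$_v$) allows us to define $R=(\Sigma_\omega-v\widehat\Sigma)^{1/2}$. The sampler has three steps.

1. (Proposal) Draw $(x,\zeta)\in\mathbb R^n\times\mathbb R^d$ from the log-concave density proportional to
$$
\exp\{G(x)-|\zeta|^2/2\}\;\mathbb I\{A\mathbf 1+A_0(x-\mathbf 1)+R\zeta\in H\}.
$$
2. (Correction) Accept with probability $F(x)e^{-G(x)}$. Otherwise return to step 1.
3. (Unblurring) Output a draw from the law of $N$ given $X=x$.

**Theorem 6 (Sampling).** *Assume (C) and (R$_v$) with $v\ge1/2$. The output has law exactly $\mathbb B^*$, and the expected number of proposals is at most $1/\alpha$. Suppose in addition that*

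$$
v\ge\frac{\log n}{4\pi^2}\ \ \text{(Efron)}\qquad\text{or}\qquad v\ge\frac{\log n}{2\pi^2}\ \ \text{(Poisson)}.
$$

*Then $\mathbb B^*$ can be sampled within total variation $\delta$ in time polynomial in $n$, $d$, $b$ and $1/\delta$.*

**Remark 7.** The large constant in $\alpha$ matters only close to the threshold. If $v\ge1/2$ and $v\ge(\log n)/(4\pi^2)+1/4$, Efron's bootstrap needs at most $26\sqrt n$ proposals on average. The level $v=1$ corresponds to selecting on half of the data. At that level, $9\sqrt n$ proposals suffice for every $n\le10^{12}$.

## 5. Hardness below the threshold

**Theorem 8 (Hardness).** *Fix $\varepsilon\in(0,1)$ and assume $\mathrm{NP}\ne\mathrm{RP}$. In each of the following classes of inputs satisfying (C) and (R$_v$), no randomized polynomial-time algorithm samples $\mathbb B^*$ within total variation $1/2$.*

*(a) Efron's bootstrap with $v=(1-\varepsilon)(\log n)/(4\pi^2)$, given that the randomized LASSO selects nothing. Here $\Sigma_\omega$ is a multiple of the identity and there are at most $\sqrt n$ predictors.*

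*(b) Efron's bootstrap with the same $v$, given that the randomized group LASSO selects nothing. Here $\Sigma_\omega$ is diagonal, and this outcome has probability at least $0.99$ on the observed data.*

*(c) The Poisson bootstrap with $v=(1-\varepsilon)(\log n)/(2\pi^2)$, where $H$ is a box.*

*In each class it is also impossible to estimate the $\mathbb B^*$-probability of a given half-space within $1/4$ in randomized polynomial time.*

Part (b) shows that the obstruction is not confined to outcomes that an analyst would never see.

### 5.1. Encoding an exact cover

We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). An instance has $r$ triples on $3q\le3r$ points, with incidence matrix $B\in\{0,1\}^{3q\times r}$. A *cover* is a vector $z\in\{0,1\}^r$ with $Bz=\mathbf 1$. Put

$$Q(u)=(Bu-\mathbf 1,\;u-\tfrac12\mathbf 1),\qquad u\in\mathbb R^r.$$

This map is $2\sqrt r$-Lipschitz. For $z\in\mathbb Z^r$, we have $|Q(z)|^2=r/4$ if $z$ is a cover, and $|Q(z)|^2\ge r/4+1$ otherwise.

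Fix an integer $a\ge11$. From now on $r$ is large, and constants may depend on $a$. Set

$$
D=r^{2a},\qquad m=(r+2)D,\qquad n=\begin{cases}2r^{15}D^2&\text{in (a) and (b)},\\ m&\text{in (c)}.\end{cases}
$$

Choose an integer $v$ for which

$$r^{10}\le\kappa D\le e^{40}r^{10}. \tag{3}$$

Then $4\pi^2v/\log n\to(4a-20)/(4a+15)$ in (a) and (b), and $2\pi^2v/\log n\to(2a-10)/(2a+1)$ in (c). For large $a$, these limits exceed $1-\varepsilon$. It therefore suffices to construct inputs satisfying (R$_v$) for this $v$.

Take disjoint blocks $I_0,\dots,I_{r+1}$ of $D$ observations each. Let $\bar N_j$ be the mean count in $I_j$, and let $S$ be the total count in all the blocks. Put $u_j=\bar N_j-\bar N_0$ for $1\le j\le r$. The query is $L=(L_1,L_2,L_3)$, where

$$
L_1=(N_i-\bar N_j)_{i\in I_j,\;0\le j\le r},\qquad L_2=r^2Q(u),\qquad L_3=\frac{S-2Dm}{r\sqrt D}.
$$

The map $L_1$ is an orthogonal projection. The linear part of $(L_2,L_3)$ vanishes on the range of that projection and has squared norm at most $4r^5(r+1)/D+(r+2)/r^2\le1$. Since $\operatorname{Cov}(N)\preceq I$, we get $\operatorname{Cov}(L)\preceq I$. So (R$_v$) holds for the randomized answer

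$$Y=L+\omega,\qquad\omega\sim\mathcal N(0,vI).$$

### 5.2. Reading the cover from a resample

We measure the size of an answer $y=(y_1,y_2,y_3)$ by

$$
\mathcal E(y)=\frac{r^8}{D}|y_1|^2+|y_2|^2+\frac4{D^3}y_3^2 .
$$

When the answer is small, the $D$ ripples in each block add up and push the block mean toward an integer. Call a resample *good* if $\|u-z\|_\infty\le1/4$ for some cover $z$.

**Lemma 9 (Decoding).** *Suppose a cover exists. If $\mathcal E(y)\le1$ and $Dm\le s\le3Dm$, then*

$$\mathbb P\{N\text{ is good}\mid Y=y,\ S=s\}\ge1-e^{-r}.$$

The proof of Theorem 8 builds selection events that force both conditions of the lemma.

## 6. Conclusion

For convex affine selection with Gaussian randomization, the conditional pairs bootstrap changes from NP-hard to polynomial time at $v=(\log n)/(4\pi^2)$. At any fixed randomization level it is therefore hard in the worst case, as Markovic and Taylor anticipated. The threshold grows slowly, however, and $v=1$ is above it at all realistic sample sizes.

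The results concern computation only, and we have not implemented the sampler. We leave open the threshold for logistic randomization, and the complexity of exact LASSO events with a nonempty active set above the threshold.

# SUPPLEMENT

## A. Proofs of Section 2

Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. The *discrete Gaussian* with parameters $(x,v)$ has mass function $\phi_v(x-k)/\vartheta_v(x)$ on $\mathbb Z$. Differentiation shows that its mean is $x+v(\log\vartheta_v)'(x)$ and its variance is $v+v^2(\log\vartheta_v)''(x)$.

**Lemma 10 (Size of the ripple).** *If $\kappa\le10^{-4}$, then*

$$
|(\log\vartheta_v)'|\le13\kappa,\qquad(\log\vartheta_v)''\le80\kappa,\qquad
e^{-40\kappa\langle x\rangle^2}\le\frac{\vartheta_v(x)}{\vartheta_v(0)}\le e^{-15\kappa\langle x\rangle^2}.
$$

**Proof.** For the first two bounds, differentiate (2) termwise and use $|\vartheta_v-1|\le3\kappa$, $4\pi<12.6$ and $8\pi^2<79$. For the last, write

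$$\vartheta_v(0)-\vartheta_v(x)=4\sum_{l\ge1}\kappa^{l^2}\sin^2(\pi lx).$$

Since $|\sin\pi x|\ge2\langle x\rangle$ and $|\sin\pi lx|\le\pi l\langle x\rangle$, this lies between $16\kappa\langle x\rangle^2$ and $39.5\kappa\langle x\rangle^2$. ∎

The next lemma uses the sign-change argument of Karlin and Novikoff (1963).

**Lemma 11 (Variance comparison).** *Suppose $e^{-2\pi^2s}\le10^{-4}$. Let $p$ be a mass function on an interval of integers such that $p(k)e^{k^2/(2s)}$ is log-concave. Then $p$ has variance at most $s+80s^2e^{-2\pi^2s}$.*

**Proof.** By continuity, some discrete Gaussian $p'$ with second parameter $s$ has the same mean as $p$. By Lemma 10, the claim holds for $p'$. Suppose $p\ne p'$.

Since $\log(p/p')$ is concave, the set $\{p>p'\}$ is a nonempty interval. It is not all of $\mathbb Z$ because the masses agree, and it is not a half-line because the means agree. Call it $[k_1,k_2]$. Every term of

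$$\sum_k(k-k_1)(k-k_2)\{p(k)-p'(k)\}$$

is nonpositive, and the sum equals the difference of the two variances. ∎

**Proof of Lemma 1.** As $v\ge1/2$, we have $\kappa<5.2\cdot10^{-5}$ and $k_0\ge193$. Let $Z$ have the law $P_x(k)\propto\phi_v(x-k)/k!$ on $k\ge0$, and let $\mu(x)$ be its mean. The function $\mu$ is increasing, and

$$
\ell'(x)=\frac{\mu(x)-x}{v},\qquad\ell''(x)=\frac{\operatorname{Var}_x Z-v}{v^2}\le80\kappa, \tag{4}
$$

where the inequality is Lemma 11 with $s=v$.

*Step 1: the mean.* We have

$$(k+1)P_x(k+1)=P_x(k)\,e^{(x-k-1/2)/v}. \tag{5}$$

Summing gives $\mu(x)=\mathbb E_xe^{(x-Z-1/2)/v}$. By $Z\ge0$ and Jensen's inequality,

$$
\mu(x)\le e^{(x-1/2)/v},\qquad x\le\mu(x)+\tfrac12+v\log\mu(x). \tag{6}
$$

Since $v\le\log(100(k_0+1))/(2\pi^2)$ and $k_0\ge193$, we have $\frac12+v\log k_0<0.1k_0$. The second inequality in (6) then gives

$$\mu(x)\ge0.9k_0\qquad\text{for }x\ge k_0. \tag{7}$$

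*Step 2: concavity on $(-\infty,k_0+1]$.* Put $K=k_0+6$ and $1/s=1/v+1/K$. On $\{0,\dots,K\}$, the second differences of $-\log k!$ are at most $-1/K$. So Lemma 11 applies with this $s$ to $Z$ given $Z\le K$. Here

$$
v-s=\frac{sv}K\ge96s^2\kappa,\qquad e^{-2\pi^2s}\le\kappa e^{200\pi^2v^2\kappa}\le1.03\kappa,\qquad s\ge0.49.
$$

Therefore $\operatorname{Var}_x(Z\mid Z\le K)\le v-13s^2\kappa\le v-3\kappa$.

For $x\le k_0+1$, (5) gives $P_x(k_0+1+j)\le k_0^{-j}$. Hence

$$\mathbb E_x[Z^2;Z>K]\le\sum_{j\ge6}(k_0+1+j)^2k_0^{-j}\le2k_0^{-4}\le\kappa.$$

The variance of $Z$ is at most its second moment about $\mathbb E_x[Z\mid Z\le K]$, which is at most $v-3\kappa+\kappa$. By (4), $\ell''<0$ on this range.

*Step 3: interpolation.* Shifting the index in the series for $f$ gives

$$
f(x-1)=\mu(x)f(x),\qquad f(x+1)\ge f(x)\,\mathbb E_x\frac1{Z+1}\ge\frac{f(x)}{\mu(x)+1}.
$$

Consequently,

$$
-\frac1{\mu(x)}\le\ell(x+1)-2\ell(x)+\ell(x-1)=\log\frac{\mu(x)}{\mu(x+1)}\le0.
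$$

The upper bound and Step 2 show that $\tilde\ell$ is concave.

By (4), $g(x)=\ell(x)-40\kappa x^2$ is concave. By (7), its second differences at points $x\ge k_0$ are at least $-192\kappa$. On $[j,j+1]$ with $j\ge k_0$, the derivative $g'$ lies between the slopes of the two neighboring chords. It thus differs from the slope of the chord over $[j,j+1]$ by at most $192\kappa$, and $g$ exceeds that chord by at most $96\kappa$.

The quadratic $40\kappa x^2$ lies below its chord by at most $10\kappa$, with slope error at most $40\kappa$. Altogether,

$$
|\tilde\ell-\ell|\le100\kappa,\qquad v|\tilde\ell'-\ell'|\le240v\kappa\le0.01\quad\text{almost everywhere}. \tag{8}
$$

This proves the lemma. ∎

## B. Proofs of Section 4

**Proof of Theorem 5.** For the Poisson bootstrap, $F(x)=e^{-n}\prod_if(x_i)$. Lemma 1 gives the claim with $G(x)=\sum_i\tilde\ell(x_i)-n+100n\kappa$.

For Efron's bootstrap, define

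$$
\Psi(x,t)=\log\frac{n!}{n^n}+\sum_i\ell(x_i+t)+\frac{t(\sum_ix_i-n)+nt^2/2}{v}.
$$

Define $\tilde\Psi$ in the same way with $\tilde\ell$ in place of $\ell$. By (4),

$$v\,\partial_t\Psi=\sum_i\mu(x_i+t)-n. \tag{9}$$

By (6), the right side increases from $-n$ to $\infty$. So $\Psi(x,\cdot)$ attains its minimum $\Psi_*$ at some $t_*$.

*Step 1: removing the constraint on the total.* Let $\pi(t)$ be the probability that independent variables $Z_i\sim P_{x_i+t}$ sum to $n$. The identity

$$\phi_v(x-k)=\phi_v(x+t-k)\,e^{\{t(x-k)+t^2/2\}/v}$$

gives $F(x)=e^{\Psi(x,t)}\pi(t)$ for every $t$.

We bound $\sup_t\pi(t)$ by a capacity argument in the style of Gurvits (2008). Let $w_j=\mathbb P\{\sum_iZ_i=j\}$ at $t=0$. Each sequence $k!\,P_{x_i}(k)$ is log-concave, and binomial convolution preserves log-concavity (Walkup, 1976). So $j!\,w_j$ is log-concave, and $j!\,w_j\le n!\,w_n\rho^{j-n}$ for all $j$ and some $\rho>0$. Choosing $t$ with $\rho e^{t/v}=n$, we get

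$$
\frac1{\pi(t)}=\sum_j\frac{w_j}{w_n}e^{(j-n)t/v}\le n!\sum_j\frac{n^{j-n}}{j!}=\frac{n!\,e^n}{n^n}\le e\sqrt n .
$$

Since also $\pi\le1$,

$$e^{\Psi_*}/(e\sqrt n)\le F(x)\le e^{\Psi_*}. \tag{10}$$

*Step 2: few coordinates feel the ripple.* Let $\nu(t)=\#\{i:x_i+t>k_0\}$ and $T=\{t:\nu(t)\le120\kappa n\}$. The set $T$ is a closed half-line, bounded above. Outside $T$, (7), (8) and (9) show that both $v\,\partial_t\Psi$ and $v\,\partial_t\tilde\Psi$ are at least

$$(0.9k_0-0.01)\nu(t)-n>0.$$

Both infima over $t$ may therefore be taken over $T$. On $T$,

$$|\tilde\Psi-\Psi|\le100\kappa\,\nu(t)\le\Delta:=12000\,n\kappa^2 .$$

*Step 3: the concave function.* Set

$$G(x)=\Delta+\inf_{t\in(v/n)\mathbb Z}\tilde\Psi(x,t).$$

This is an infimum of concave functions of $x$, so it is concave. Step 2 gives $G\ge\Psi_*$. The grid point in $(t_*-v/n,t_*]$ belongs to $T$, and $\Psi\le\Psi_*+1$ there because $\partial_t\Psi\ge-n/v$. Hence $G\le\Psi_*+1+2\Delta$. With (10), this gives $\alpha e^G\le F\le e^G$.

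Finally, by (6), (8) and (9), $\tilde\Psi$ decreases in $t$ while $\max_ix_i+t\le0$. It increases once $\max_ix_i+t\ge2n+\frac12+v\log(2n)$. Only $O(n^2)$ grid points need to be examined, at a cost of $O(n)$ each. ∎

**Proof of Theorem 6.** *Exactness.* Take $\zeta\sim\mathcal N_d(0,I)$ independent of $(N,\xi)$, and realize the randomization as $\omega=A_0\xi+R\zeta$. Then

$$AN+\omega=A\mathbf 1+A_0(X-\mathbf 1)+R\zeta .$$

Selection depends only on $(X,\zeta)$, so conditioning on it does not change the law of $N$ given $X$. By Theorem 5, steps 1 and 2 are rejection sampling for $(X,\zeta)$ given selection, with acceptance probability at least $\alpha$.

*Cost of steps 2 and 3.* For the Poisson bootstrap, both steps factor over coordinates. For Efron's bootstrap, $F(x)$ is $n!/n^n$ times the coefficient of $z^n$ in

$$\prod_{i=1}^n\sum_{k=0}^n\frac{\phi_v(x_i-k)}{k!}z^k .$$

All partial products, truncated at degree $n$, take $O(n^3)$ operations. Their coefficients give the conditional law of each count given the later ones. So $N_n,\dots,N_1$ can be drawn in turn.

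*Cost of step 1.* Lower $v$ to the larger of $1/2$ and the stated threshold. This preserves (R$_v$) and gives $1/\alpha=O(\sqrt n)$. Put $b'=b+\log(2nd/\delta)$.

Since $vA_0A_0^T+R^2=\Sigma_\omega$, the matrix $(A_0\ R)$ has full row rank, with singular values between $2^{-O(b')}$ and $2^{O(b')}$. By (C), the constraint set in step 1 contains a computable ball of radius $2^{-O(b')}$, within distance $2^{O(b')}$ of the origin.

We have $e^{-n}\prod_i\phi_v(x_i-1)\le F(x)\le1$. So before selection, that ball has probability at least $\exp(-2^{O(b')})$. On the other hand, Markov's inequality gives

$$\mathbb P\{|(X,\zeta)|>t\}\le e^{-t+O(nv+d)}.$$

Restricting the proposal to a ball of suitable radius $2^{O(b')}$ therefore changes it by at most $\alpha\delta^2/16$ in total variation. On the doubled ball, $G$ is concave and bounded in absolute value by $2^{O(b')}$. It is thus $2^{O(b')}$-Lipschitz on the original ball.

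Apply Theorem 4 with error $\alpha\delta^2/16$, and stop after $\lceil2/(\alpha\delta)\rceil$ proposals. The accumulated sampling error and the probability of accepting no proposal are each at most $\delta/2$. ∎

## C. Proofs of Section 5

### C.1. Decoding

**Proof of Lemma 9.** Note that $v=\Theta(\log r)$. Put $h=\lfloor s/m\rfloor\in[D,3D]$. Define $p_h(k)=h^{k-h}h!/k!$ for $k\ge0$, and $p_h(k)=0$ for $k<0$. Writing this as a product of consecutive ratios gives

$$
p_h\le1,\qquad p_h(h+k)\ge e^{-k^2/h}\quad\text{for integers }k\ge-h/2. \tag{11}
$$

Obtain $\eta$ from $y_1$ by subtracting its mean within each block. Then $|\eta|^2\le D/r^8$, so $\kappa|\eta|^2=O(r^2)$ by (3).

Given $S=s$, the counts in the blocks are multinomial, for either bootstrap. Sum out the counts in $I_{r+1}$, whose total is $s'=s-D\sum_{j=0}^r\bar N_j$. Given also $Y=y$, the remaining counts have mass proportional to

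$$
W(N)=p_{Dh}(s')\,e^{-|L_2-y_2|^2/(2v)}\prod_{j=0}^r\prod_{i\in I_j}p_h(N_i)\,\phi_v(N_i-\bar N_j-\eta_i).
$$

Write $W_0=\vartheta_v(0)^{(r+1)D}$ and $\rho=r^{5/2}/2+2$.

*Step 1: a lower bound on the total weight.* Let $z^*$ be a cover and put $z_0^*=0$. Write $N_i=h+z_j^*+k_i$ for $i\in I_j$. Because $\eta$ sums to zero in each block, $\bar N_j$ minimizes $c\mapsto\sum_{i\in I_j}(N_i-c-\eta_i)^2$. Hence

$$
\prod_{j,i}\phi_v(N_i-\bar N_j-\eta_i)\ge\prod_i\phi_v(k_i-\eta_i)=P(k)\prod_i\vartheta_v(\eta_i),
$$

where $P$ is the law of independent discrete Gaussians with parameters $(\eta_i,v)$. By Lemma 10, the last product is at least $W_0e^{-O(r^2)}$.

The same lemma gives $|\mathbb Ek_i-\eta_i|\le13v\kappa$ and $\operatorname{Var}k_i\le2v$. Thus $\mathbb E\sum_ik_i^2\le4mv$. The block means $\bar k_j$ satisfy

$$\mathbb E\bar k_j^2\le2v/D+(13v\kappa)^2\le3v/D,$$

by (3) and $D\ge r^{22}$. By Markov's inequality, with $P$-probability at least $1/2$,

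$$\sum_ik_i^2\le16mv,\qquad\sum_j\bar k_j^2\le12(r+1)v/D .$$

On this event, $\max_i|k_i|=o(D)$ and $s'=Dh+O(rD)$. So (11) gives $\prod_ip_h(N_i)\ge e^{-O(rv)}$ and $p_{Dh}(s')\ge e^{-O(r^2)}$. Also $|u-z^*|^2\le(r+1)\sum_j\bar k_j^2$, so

$$|L_2-y_2|\le r^2\big(\sqrt r/2+2\sqrt r\,|u-z^*|\big)+1\le\rho.$$

It follows that

$$\sum_NW(N)\ge W_0\exp\{-\rho^2/(2v)-O(r^2)\}. \tag{12}$$

*Step 2: an upper bound for given block means.* Fix $\bar N_0,\dots,\bar N_r$ and put $\sigma^2=\sum_j\langle\bar N_j\rangle^2$. Bound $p_h$ and $p_{Dh}$ by one. Then sum each $N_i$ over all of $\mathbb Z$, keeping the numbers $\bar N_j$ fixed. This produces $\prod_{j,i}\vartheta_v(\bar N_j+\eta_i)$.

We have $\langle\bar N_j+\eta_i\rangle^2\ge\langle\bar N_j\rangle^2/2-\eta_i^2$. By Lemma 10, (3) and (12), the conditional probability of these block means is at most

$$
\exp\Big\{-7r^{10}\sigma^2+\frac{\rho^2-|L_2-y_2|^2}{2v}+O(r^2)\Big\}. \tag{13}
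$$

If $\sigma>r^{-2}$, this is at most $e^{-r^6}$, because $\rho^2=O(r^5)$.

Suppose $\sigma\le r^{-2}$. Rounding the block means gives $z\in\mathbb Z^r$ with $|u-z|\le\sqrt{r+1}\,r^{-2}$. If $z$ is a cover, the resample is good. Otherwise

$$
|Q(u)|\ge\sqrt{r/4+1}-\frac3r\ge\frac{\sqrt r}2+\frac1{2\sqrt r}-\frac3r .
$$

Then $|L_2-y_2|\ge\rho+r^{3/2}/4$, and (13) is at most $\exp\{-r^4/(8v)+O(r^2)\}$.

There are at most $(3Dm+1)^{r+1}=e^{O(r\log r)}$ vectors of block means. A union bound completes the proof. ∎

### C.2. The selection events

**Proof of Theorem 8.** *Step 1: the inputs.* For Efron's bootstrap, $\sum_iN_i=n$. Any affine function of $N$ can therefore be written as $\sum_iN_ix_i$, by spreading its constant term equally over the observations. We take these $x_i$ as predictors and set all responses to one.

In (a) and (c), the selection event is

$$\mathcal S_0=\{\|Y\|_\infty\le r^{-5}\}.$$

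It implies $\mathcal E(Y)\le1/2$. In (a), Remark 2 identifies it as the event that the LASSO selects nothing. The number of predictors is $(r+1)D+3q+r+1\le\sqrt n$. In (c), the constant terms of $L$ are moved into the box $H$.

In (b), choose a set $J$ of $n/2$ observations outside the blocks. Let $V=|N_J-\mathbf 1+\omega_J|$, with independent $\omega_J\sim\mathcal N(0,vI)$. The selection event is

$$
\mathcal S_1=\{\Lambda\,\mathcal E(Y)+V^2\le\lambda^2\},\qquad\Lambda=r^4D^2,\qquad\lambda=\Big\lceil\sqrt{\tfrac n2\big(v+\tfrac18\big)}\Big\rceil .
$$

The statistic $(L,N_J-\mathbf 1)$ has covariance at most $I$, since its two linear parts have norm at most one and use disjoint counts. Rescaling its coordinates and their randomization by the same rational factors preserves (R$_v$) and turns $\mathcal S_1$ into a Euclidean ball. So $\mathcal S_1$ is the event that a group LASSO with one group selects nothing.

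The observed data correspond to $N=\mathbf 1$. For them, $\mathbb E\,\mathcal E(Y)=O(r^9v)$, so $\Lambda\mathcal E(Y)=o_P(n)$. Also $V^2=nv/2+o_P(n)$. Hence the observed data produce $\mathcal S_1$ with probability tending to one.

All three inputs satisfy (C) and are constructed in time polynomial in $r$. In Steps 2–4 we assume that a cover $z^*$ exists.

*Step 2: a lower bound for $\mathcal S_0$.* Give count $2D+z_j^*$ to each observation in $I_j$ for $0\le j\le r$, where $z_0^*=0$. Give count $2D-q$ to each observation in $I_{r+1}$. This configuration has $S=2Dm$ and $|L|^2=r^5/4$.

For a symmetric set $K$ and $\omega\sim\mathcal N(0,vI)$, pairing $\omega$ with $-\omega$ gives

$$\mathbb P\{x+\omega\in K\}\ge e^{-|x|^2/(2v)}\,\mathbb P\{\omega\in K\}. \tag{14}$$

So given this configuration, $\mathcal S_0$ has probability at least $e^{-O(m\log r)}$. Under the Poisson bootstrap, the configuration has probability $e^{-O(Dm\log r)}$. Thus $\mathbb P(\mathcal S_0)\ge e^{-r^2D^2}$ in (c).

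For Efron's bootstrap, call $N_J$ *typical* if at least $n/8$ of its entries vanish and its total is at most $3n/4$. The means of these two quantities are $(1+o(1))n/(2e)$ and $n/2$. By the bounded differences inequality for the $n$ draws, $N_J$ is typical except with probability $e^{-cn}$.

Given typical $N_J$, at least $n/4\ge2Dm$ draws remain. The configuration then has probability at least $(2/n)^{2Dm}(1-2m/n)^n$. Therefore

$$\mathbb P(\mathcal S_0\mid N_J)\ge e^{-r^2D^2}=e^{-o(n)}\qquad\text{for typical }N_J. \tag{15}$$

*Step 3: $\mathcal S_1$ forces a small answer.* Fix typical $N_J$ and let $\Pi(t)=\mathbb P\{V\le t\mid N_J\}$. The Gaussian isoperimetric inequality (Borell, 1975), applied to a ball and its enlargement, states that

$$\Phi^{-1}(\Pi(t+t'))\ge\Phi^{-1}(\Pi(t))+t'/\sqrt v\qquad(t,t'>0), \tag{16}$$

where $\Phi$ is the standard normal distribution function.

Given $N_J$, the variable $V$ is a 1-Lipschitz function of $\omega_J$, so its variance is at most $v$. Its second moment is at least $\frac n2(v+\frac14)$. Its median thus exceeds $\lambda$ by at least $c\sqrt{n/v}$, and (16) gives $\Phi^{-1}(\Pi(\lambda))\le-c\sqrt n/v$.

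Put $t_1=\sqrt{\lambda^2-\Lambda}$ and $t_2=\sqrt{\lambda^2-\Lambda/2}$, so that $t_2-t_1\ge\Lambda/(4\lambda)$. Since $(\log\Phi)'(x)\ge|x|$ for $x<0$, a second use of (16) gives

$$\Pi(t_1)\le e^{-c\Lambda/v^2}\,\Pi(t_2).$$

Let $\gamma=\mathbb E[\Pi(t_2);\,N_J\text{ typical}]$. Given $N_J$, the variables $Y$ and $V$ are independent. With (15), we obtain

$$
\mathbb P(\mathcal S_1)\ge e^{-r^2D^2}\gamma,\qquad
\mathbb P(\mathcal S_1,\ \mathcal E(Y)>1)\le e^{-cn}+e^{-c\Lambda/v^2}\gamma .
$$

By Markov's inequality, $|N_J-\mathbf 1|^2\le n$ with probability at least $1/2$. Also $\mathbb P\{|\omega_J|\le t_2\}\to1$. So (14) gives $\gamma\ge\frac14e^{-n/(2v)}=e^{-o(n)}$. Since $r^2D^2=o(\Lambda/v^2)$, it follows that

$$\mathbb P(\mathcal S_1)\ge e^{-o(n)},\qquad\mathbb P\{\mathcal E(Y)>1\mid\mathcal S_1\}\to0 .$$

*Step 4: selection forces the total count.* In all three cases, the selection probability is at least $\exp(-2r^{15}D^2)$. Suppose $\mathcal E(Y)\le1$ and $|S-2Dm|>Dm$. Then $|Y_3|\le D^{3/2}/2$ and $|L_3|>D^{3/2}$, so the randomization in that coordinate exceeds $D^{3/2}/2$ in absolute value. This has probability at most $2e^{-D^3/(8v)}$. As $D\ge r^{22}$, that is negligible relative to the selection probability.

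Given selection, both conditions of Lemma 9 therefore hold with probability tending to one. In (b), conditioning further on $(N_J,\omega_J)$ does not change the law of the block counts given $(Y,S)$. So in every case,

$$\mathbb B^*\{N\text{ is good}\}\to1. \tag{17}$$

*Step 5: the reduction.* Run the supposed sampler, round $u$, and check whether the result is a cover. If a cover exists, this succeeds with probability at least $1/2-o(1)$, by (17). It never accepts when there is none. Hence NP = RP.

Suppose instead that we can estimate $\mathbb B^*\{u_1>1/2\}$ within $1/4$. Taking medians of repeated estimates makes the failure probability negligible. Assume a cover exists. If the estimate is at least $1/2$, then (17) shows that some cover uses the first triple. Otherwise some cover omits it.

Make that choice, delete the triples and points it settles, and repeat. Instances of bounded size are solved directly. This finds a cover in at most $r$ rounds, and again NP = RP. ∎
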